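# Square-Root Regret for Partially Observed Teams with Costly Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cooperative learning along a single trajectory, when agents hold private information about the state and pay to share it. Kao, Subramanian and Wei give an $O(\sqrt{T\log T})$ regret bound for a symmetric two-state matching problem by reducing it to a hierarchical bandit. They leave asymmetric kernels and larger state spaces open. We prove $\widetilde O(\sqrt T)$ regret for every finite team of bounded diameter that observes its reward and can, at a cost, announce the state and disclose past signals. This includes both open cases. The benchmark is the optimal decentralized policy with unrestricted memory, all kernels are unknown, and the leading term is polynomial in the size of the model. For the original matching problem we also remove the logarithm of $T$ from both the gap-independent and the gap-dependent bound, and give a matching lower bound.

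**Keywords:** Multi-agent reinforcement learning, Decentralized POMDP, Common information, Costly communication, Regret.

## 1. Introduction

Sensors, vehicles and other networked devices often pursue one objective while seeing different parts of their environment. If the model is known, the common information (CI) approach turns their problem into that of a virtual coordinator, who prescribes how private information is to be used (Nayyar et al., 2013). If the model is unknown, the data needed to estimate it are scattered among the agents, and pooling them is costly. Pooling $n$ observations gives accuracy $n^{-1/2}$, and balancing $n$ against $Tn^{-1/2}$ suggests a regret of order $T^{2/3}$.

Kao, Subramanian and Wei, henceforth KSW, avoid estimation in a two-agent matching problem. Its symmetric binary structure makes the previous state CI and the optimal policy myopic. They formulate learning as a hierarchical bandit with $K\times L$ arms, where $K=3$ and $L=2$. Their Theorems 9 and 10 bound the regret by $O(\sqrt{KLT\log(LT/\delta)})$ and by a gap-dependent multiple of $\log(LT/\delta)$. Their Sections 5.2 and 5.3 leave open how to learn with asymmetric kernels or more states. Actions then affect future value, and the relevant private histories need not have bounded length.

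The hierarchical bandit itself is now well understood. With a common reward, the agents can simulate a deterministic centralized algorithm (Chang et al., 2021), so the algorithm of Audibert and Bubeck (2009) gives expected regret $O(\sqrt{KLT})$. Kao et al. (2022) allow black-box followers and treat episodic MDPs with a commonly observed state; see also Xu et al. (2026). Ananthakrishnan et al. (2026) obtain efficient $\widetilde O(\sqrt T)$ approximate regret with an informed agent, for an exogenous state sequence and a memoryless benchmark. For hidden controlled states, Liu and Zhang (2023) and Liu et al. (2026) prove finite-horizon sample complexity bounds under observability and information-sharing conditions.

For a single agent, Lee et al. (2023) obtain square-root regret in episodic POMDPs whose states are revealed afterwards for free. Without episodes, Xiong et al. (2022) obtain $\widetilde O(T^{2/3})$, and Russo et al. (2025a,b) obtain $\widetilde O(\sqrt T)$, under positivity and rank conditions. To our knowledge, no earlier square-root bound covers non-episodic teams with private state information and general dynamics.

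**Main Contributions:** Let $d$ be the number of model entries, $D$ the diameter bound of Assumption 1, and $p_*$ the smallest nonzero entry, which the agents do not know.

- Theorem 6 gives regret $\widetilde O(Dd^2\sqrt T)+p_*^{-6}$. No mixing, rank or finite-memory condition is imposed, and entries may be zero.
- Theorem 7 removes all dependence on $p_*$, with regret $D\sqrt T(\log T)^{O(d)}$.
- Theorem 8 improves both bounds of KSW on their matching problem, to an expected regret of $O(\min\{\sqrt T,1/\Delta\})$, where $\Delta$ is the gap.

The main new ingredient is Proposition 5. If a set of nearby models agrees on the values of short policies, then on that set the values of policies twice as long are nearly quadratic in the model. They can therefore be learned from rewards alone, and the argument repeats.

## 2. Problem Formulation

**The Dec-POMDP Model:** There is any finite number of agents, with perfect recall, and all sets are finite. Time step $t$ starts in a state $S_t\in\mathcal S$ and has two sub-steps.

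- Agent $i$ sees $\sigma^i(S_t)$ and makes a communication decision $U^i_t$. Everyone sees $Z_t=\zeta(S_t,U_t)$.
- Nature draws $O_t\sim Q(\cdot|S_t)$ in $\mathcal O$. Agent $i$ sees its component $O^i_t$ and chooses $A^i_t$. With $X_t=\psi(S_t,A_t)\in\mathcal X$, nature draws $(Y_t,S_{t+1})\sim P(\cdot|X_t)$. Everyone sees $Y_t\in\mathcal Y$ and receives $R_t=r(Z_t,Y_t)\in[0,1]$.

The maps $\sigma^i,\zeta,\psi,r$ are known, and $r$ includes communication costs. The map $\psi$ is onto and $\psi(s,a)$ determines $s$; the identity is one choice. The model $\theta=(P,Q)$ has
$$d=|\mathcal X||\mathcal Y||\mathcal S|+|\mathcal S||\mathcal O|$$
entries $\theta_j$. We call each conditional distribution a *row*. The true model $\theta^*$ is unknown.

**Assumption 1** *The following hold for a known integer $D\ge1$.*

1. *(Announcement) For some joint decision $u^\circ$, the map $s\mapsto\zeta(s,u^\circ)$ is injective.*
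2. *(Disclosure) A known protocol makes any chosen past signal $O_t$ CI within $D$ steps.*
3. *(Diameter) For all $s,s'$, some map from states to joint actions gives $\mathbb E[\min\{t\ge1:S_t=s'\}\mid S_1=s]\le D$.*

A model satisfying the third condition is *admissible*. This is the usual diameter condition for fully observed MDPs (Jaksch et al., 2010). With $|\mathcal O|=1$, the framework contains the Dec-MDPs with costly communication of Goldman and Zilberstein (2004), when the reward is observed and the diameter is bounded.

A *plan* of length $h$ is a start state together with a deterministic $h$-step strategy for each agent. Each strategy may use its owner's entire history. Let $\Pi_h$ be the finite set of plans, and let $J_\pi(\theta)$ be the expected total reward of $\pi$. Define
$$V_h(\theta)=\max_{\pi\in\Pi_h}J_\pi(\theta),\qquad \mathrm{Reg}(T)=V_T(\theta^*)-\sum_{t=1}^TR_t .$$
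Randomized strategies are mixtures of plans, so they cannot beat $V_T$.

**The Matching Problem:** Let $|\mathcal S|\ge2$. Agent A1 sees $S_t$ and may send it at a finite cost $c$. Agent A2 sees $O_t$. Both guess the state, and the team earns $Y_t-cU_t$, where $Y_t=\mathbf 1\{A^1_t=A^2_t=S_t\}$. We allow any channel $Q$ and any law of $S_{t+1}$ given $(S_t,Y_t)$.

This fits the model with $X_t=(S_t,\mathbf 1\{A^1_t=A^2_t=S_t\})$. Rescaling the reward multiplies regret bounds by $1+c$. A1 announces the state by sending it. A2 can send one bit per step: A1 announces and matches the state, and A2 matches exactly when its bit is 1. Thus Assumption 1 holds whenever $D$ bounds the diameter and $\lceil\log_2|\mathcal O|\rceil$. In particular, the examples in Sections 5.2 and 5.3 of KSW are covered. Their hierarchical bandit is the case $|\mathcal S|=|\mathcal O|=1$ of the general model.

**Solution Approach:** Restarting a plan costs about $D$, so we need nearly optimal plans of length about $\sqrt T$. The team can afford to pool about $\sqrt T$ observations, after which the value of such a plan is still very uncertain. Section 3 shows that the remaining uncertainty is low-dimensional and that good plans have low variance. Section 4 uses these facts to finish learning from the common reward. Section 5 returns to the symmetric problem.

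## 3. Stochastic Control Viewpoint: Structural Results

**Notation:** For $\pi\in\Pi_h$, define the *gap* and the *weight*
$$\Delta_\pi(\theta)=V_h(\theta)-J_\pi(\theta),\qquad w_\pi(\theta)=D+\Delta_\pi(\theta).$$
Executing $\pi$ involves $2h$ draws by nature, and the row used in each draw is determined by the earlier draws. Fixing the draws of the first $a$ steps fixes the state and all memories. The next $b$ steps of $\pi$ then form a plan in $\Pi_b$, which we call a *piece* of $\pi$. A piece depends on the earlier draws but not on the model.

### 3.1. Restarts and the Common Information Approach

**Lemma 2** *Let $\theta$ be admissible. Then $V_a+V_b-D\le V_{a+b}\le V_a+V_b$. If $\pi\in\Pi_{ma}$ has consecutive pieces $\pi_1,\dots,\pi_m$ of length $a$, then*
$$\sum_{i=1}^m\mathbb E_\theta\, w_{\pi_i}(\theta)\le(2m-1)\,w_\pi(\theta).\tag{1}$$

**Proof** By announcing states, the team can move to the start of any plan. See Appendix A.1. ■

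**Lemma 3** *Under an admissible $\theta$, the total reward $G$ of $\pi\in\Pi_h$ satisfies $\mathrm{Var}(G)\le2hD\,w_\pi(\theta)$.*

**Proof** The coordinator's value varies by at most $D$ across common histories, which gives a martingale with bounded increments. See Appendix A.2. ■

### 3.2. Dependence of Values on the Model

Fix $T$, $\delta\in(0,1)$, a degree $k$, and a precision $0<\lambda\le T^{-1/4}/64$. Put
$$\ell=\lceil2\ln(15dT/\delta)\rceil,\qquad q=\binom{d+k}{k},\qquad \rho=\frac{\lambda}{34\ell\sqrt d}.$$
We assume $\sqrt T\ge2Dq\ell^2$, since otherwise the regret bounds below follow from $\mathrm{Reg}(T)\le T$. Let $H$ be the largest power of two not exceeding $\sqrt T/(q\ell^2)$. Then $H\ge D$.

For a model $p$, let $\mathcal B(p)$ be the set of models with $|\sqrt{\theta_j}-\sqrt{p_j}|\le\rho$ for every entry $j$. For a function $f$ on a set $\Theta$ of models, let $\mathrm{dist}_k(f;\Theta)$ be its uniform distance on $\Theta$ from the polynomials of degree at most $k$ in the entries. These polynomials form a space of dimension $q$.

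**Lemma 4** *Let $\pi\in\Pi_h$ with $\lambda\sqrt h\le1$, and let $F\in[0,1]$ be a function of its draws. For every model $p$ and integer $k'\ge0$,*
$$\mathrm{dist}_{k'}\big(\theta\mapsto\mathbb E_\theta F;\ \mathcal B(p)\big)\le(\lambda\sqrt h)^{k'+1}.$$

**Proof** We expand the likelihood ratio around a smoothed version of $p$. See Appendix B.1. ■

With a fixed degree and $\lambda\approx T^{-1/4}$, Lemma 4 is too weak for plans of length $H$. The next result closes this gap. Set
$$\kappa=\frac1{18\sqrt H},\qquad h_0=\min\{H,\,2^{\lceil(\log_2T)/6\rceil}\},$$
and note that $\lambda\le\kappa$. A model is *regular* if each entry is zero or at least $T^{-1/6}$. A set $\Theta$ is *calibrated at length $h$* if
$$|J_\pi(\theta)-J_\pi(\theta')|\le\kappa\sqrt h\;w_\pi(\theta')\qquad\text{for all }\theta,\theta'\in\Theta,\ \pi\in\Pi_h .$$
Calibration passes to subsets.

**Proposition 5** *Let $\Theta\subseteq\mathcal B(p)$ consist of admissible regular models, and let $h\in\{h_0,2h_0,4h_0,\dots,H\}$. Suppose $\Theta$ is calibrated at every shorter length in this list. Then for all $\theta,\hat\theta\in\Theta$ and $\pi\in\Pi_h$,*
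$$w_\pi(\theta)\le2w_\pi(\hat\theta),\tag{2}$$
$$\mathrm{dist}_2(J_\pi;\Theta)\le4\ell\lambda\kappa h\;w_\pi(\hat\theta).\tag{3}$$

**Proof** We cut $\pi$ into halves. Calibration bounds the interaction between the halves, and (1) sums these interactions over each dyadic level. See Appendix B.2. ■

Bounding a nonlinear remainder by the observable discrepancy is in the spirit of the tangential cone condition of Hanke et al. (1995). The dyadic induction resembles that of Peligrad and Utev (2005).

## 4. The Reinforcement Learning Solution

Every choice below depends only on CI, with ties broken by a fixed rule. Each agent can therefore reproduce the coordinator's computation. If the set $\Theta$ ever becomes empty, the agents play arbitrarily.

Let $n=\lceil4\ell/\rho^2\rceil$. A row of $P$ is *finished* once it has been used $n$ times, and its estimate is the empirical law of its first $n$ draws.

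A *trip* has one of two goals: to use an unfinished row, or, once all rows are finished, to reach a given state. It repeats attempts of at most $2D$ steps until it succeeds. In an attempt, the team announces every state and follows a state-feedback rule that maximizes the estimated probability of success. This probability involves only finished rows. Such exploration follows Kearns and Singh (2002).

To *run* a plan, the team makes a trip to its start state and then executes it. The arrival step counts as the plan's first step. The planned value of $Z$ in that step is determined by the start state, so all agents act as if they had seen it. They record the total reward $G$ that the plan itself would have earned. The actual reward is at least $G-1$.

---

**Procedure** $\mathrm{Refine}(\Pi,(v_\pi),\alpha)$, for $\Pi\subseteq\Pi_h$

1. Set $\xi=\alpha/(8\sqrt q)$. For each $\pi\in\Pi$, let $L_\pi$ be a best uniform approximation to $J_\pi$ on $\Theta$ of degree at most $k$.
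2. Choose a list of $2q$ plans in $\Pi$ such that every $L_\pi/v_\pi$ is a linear combination of the listed ones, with coefficients of Euclidean norm at most 1 (Lemma 10).
3. Run each listed plan $\lceil32hD\ell/(\xi^2v_\pi)\rceil$ times, and let $\bar G_\pi$ be its average recorded reward.
4. Keep the models $\theta\in\Theta$ with $|J_\pi(\theta)-\bar G_\pi|\le\xi v_\pi$ for every listed plan.

---

**Algorithm 1** Common information elimination

**input:** $T$, $\delta$, $D$, and one of two schedules. Schedule A has $k=2$ and $\lambda=T^{-1/4}/64$. Schedule B has any $k\ge1$ and $\lambda=T^{-1/4-1/(2k+2)}/64$.

1. Make trips until all rows of $P$ are finished, and announce the state once more. Disclose the signals from the first $n$ visits to each state. Let $\hat p$ be the empirical model, and let $\Theta$ be the set of admissible models in $\mathcal B(\hat p)$.
2. *Schedule A:* Delete the irregular models. For each power of two $h$ with $h_0\le h<H$, in increasing order, pick $\hat\theta\in\Theta$ and call $\mathrm{Refine}(\Pi_h,(w_\pi(\hat\theta)),\kappa\sqrt h/2)$.

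   *Schedule B:* For $v=H,H/2,H/4,\dots$ while $v\ge D$, let $\Pi$ be the plans in $\Pi_H$ that are optimal for some model in $\Theta$. Call $\mathrm{Refine}(\Pi,(v_\pi\equiv v),1/4)$.
3. Pick a plan in $\Pi_H$ that is optimal for some model in $\Theta$, and run it repeatedly until time $T$.

---

All constants hidden in $O(\cdot)$ are absolute.

**Theorem 6** *Let Assumption 1 hold, and let $p_*$ be the smallest nonzero entry of $\theta^*$. With probability at least $1-\delta$, Schedule A satisfies*
$$\mathrm{Reg}(T)\le O\big(Dd^2\sqrt T\,\log^4(dT/\delta)\big)+p_*^{-6}.$$
*The last term can be dropped when $T\ge p_*^{-6}$.*

**Proof** See Appendix C.2. ■

**Theorem 7** *Let Assumption 1 hold, and let $k\ge1$. With probability at least $1-\delta$, Schedule B satisfies*
$$\mathrm{Reg}(T)\le O\left(D\sqrt T\,\log^4(dT/\delta)\left[\binom{d+k}{k}+d^2T^{1/(k+1)}\right]\right).$$

**Proof** See Appendix C.3. ■

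For any fixed $\varepsilon>0$, Theorem 7 gives regret $T^{1/2+\varepsilon}$ with a coefficient polynomial in $d$, uniformly over models. With $k=\lceil\ln T\rceil$, the bracket is at most $(\ln T+2)^d+3d^2$. The exponent $1/2$ is optimal by Theorem 8 below.

## 5. Specialization to the Symmetric Case

In the problem of KSW, $\mathcal S=\mathcal O=\{\pm1\}$ and $c\in[0,1)$ is known. Let $\bar S_1=1$ and $\bar S_t=(-1)^{Y_{t-1}+1}S_{t-1}$. The variables
$$E_t=\mathbf 1\{S_t\ne\bar S_t\},\qquad F_t=\mathbf 1\{O_t\ne S_t\}$$
are independent of each other and of the past, with unknown means $\epsilon$ and $1-\beta$. Consider four joint rules, in each of which A1 matches the state.

| Rule $i$ | A1 sends | A2 plays | Loss $1-R_t$ | Mean loss $m_i$ |
|---|---|---|---|---|
| 1 | iff $E_t=1$ | the decoded state | $cE_t$ | $c\epsilon$ |
| 2 | iff $E_t=0$ | the decoded state | $c(1-E_t)$ | $c(1-\epsilon)$ |
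| 3 | never | $O_t$ | $F_t$ | $1-\beta$ |
| 4 | never | $-O_t$ | $1-F_t$ | $\beta$ |

Let $m^*=\min_im_i$. No policy has a smaller expected loss in any step. Indeed, given the past, an A1 who sends for some value of $E_t$ pays at least $c\min\{\epsilon,1-\epsilon\}$ on average. If A1 never sends, A2 errs with probability at least $\min\{\epsilon,1-\epsilon,\beta,1-\beta\}$.

Write $\overline{\mathrm{Reg}}(T)=T(1-m^*)-\mathbb E\sum_{t\le T}R_t$, and let $\Delta$ be the difference between the two smallest of $m_1,\dots,m_4$.

**Theorem 8** *A decentralized algorithm that knows none of $\epsilon,\beta,T$ achieves*
$$\overline{\mathrm{Reg}}(T)\le O\big(\min\{\sqrt T,\,1/\Delta\}\big)\qquad\text{for all }T.$$
*Conversely, for every algorithm, every $T$ and every $\Delta\in(0,1/4]$, some instance with gap $\Delta$ has $\overline{\mathrm{Reg}}(T)\ge\frac18\min\{\Delta T,\,1/(44\Delta)\}$.*

**Proof** A2 can evaluate all four rules in hindsight. It requests a change by missing the state on purpose, so signalling has a cost only when a request is made. See Appendix C.4. ■

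## 6. Conclusions

Square-root regret in teams with costly communication does not depend on symmetry, on a binary state, or on a description of the optimal policy. A bounded diameter, a common reward and the option to pool information suffice.

Our general bounds are statistical. Algorithm 1 searches over all plans, and Dec-POMDP planning is NEXP-complete even with a known model (Bernstein et al., 2002). We do not claim that the dependence on $d$ is optimal; for the one-state hierarchical bandit it is worse than $\sqrt{KL}$. We also leave open whether the term $p_*^{-6}$ can be removed from Theorem 6, and what happens when the state cannot be announced on demand, as in Section 5.1 of KSW.

## References

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

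D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *NeurIPS*, 2023.

W. Chang, M. Jafarnia-Jahromi, and R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.

C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *JAIR*, 2004.

M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 1995.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

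H. Kao, V. Subramanian, and C.-Y. Wei (KSW). Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript.

H. Kao, C.-Y. Wei, and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. In *ALT*, 2022.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

J. N. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857, 2023.

X. Liu, H. You, and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

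A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. on Automatic Control*, 2013.

M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 2005.

A. Russo, A. M. Metelli, and M. Restelli. Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. arXiv:2501.18790, 2025a.

A. Russo, A. M. Metelli, and M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. In *NeurIPS*, 2025b.

Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 2022.

L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

## Appendix A. Proofs of the Structural Results

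### A.1. Proof of Lemma 2

We first prove a *restart property*: after any history, the team can earn at least $V_b-D$ in expectation over the next $b$ steps. It announces states and steers to the start state of an optimal plan in $\Pi_b$, arriving in step $\tau$ with $\mathbb E\tau\le D$. It then follows that plan for the remaining time, treating the arrival step as in Section 4. Compared with a full execution, it loses at most $\tau-1$ by truncation and at most 1 in the arrival step.

The restart property gives $V_{a+b}\ge V_a+V_b-D$. Since pieces are plans, $V_{a+b}\le V_a+V_b$. Finally, $J_\pi=\sum_i\mathbb EJ_{\pi_i}$ and $mV_a\le V_{ma}+(m-1)D$, so
$$\sum_i\mathbb Ew_{\pi_i}=mD+mV_a-J_\pi\le(2m-1)D+\Delta_\pi\le(2m-1)w_\pi .\qquad■$$

### A.2. Proof of Lemma 3

Let $\mathcal F_t$ be generated by $(Z_{1:t},Y_{1:t})$. Let $W_t$ be the maximum of $\mathbb E[\sum_{t<t'\le h}R_{t'}\mid\mathcal F_t]$ over plans that share the start state and first $t$ steps of $\pi$. Conditioning further on all draws gives $W_t\le V_{h-t}$. The restart property gives $W_t\ge V_{h-t}-D$.

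Every agent knows which atom of $\mathcal F_t$ has occurred. The maximizing continuations on different atoms can therefore be combined into one plan, and so
$$b_t:=W_{t-1}-\mathbb E[R_t+W_t\mid\mathcal F_{t-1}]\ge0 .$$
Put $B=\sum_tb_t$ and $M=\sum_t(R_t+W_t-\mathbb E[R_t+W_t\mid\mathcal F_{t-1}])$. Since $W_h=0$, we have $G-W_0=M-B$. Hence $\mathbb EB=W_0-J_\pi\le\Delta_\pi$.

Each $R_t+W_t$ lies in a fixed interval of length $D+1\le2D$, so $\mathbb EM^2\le hD^2$. Also $|G-W_0|\le h$, which gives $|G-W_0|\le|M|+\min\{h,B\}$. Therefore
$$\mathrm{Var}(G)\le\mathbb E(G-W_0)^2\le2\mathbb EM^2+2h\,\mathbb EB\le2hD^2+2h\Delta_\pi\le2hDw_\pi .\qquad■$$

## Appendix B. Proofs of the Approximation Results

We use the following expansion twice. Fix a plan of length $h$, a reference model $\bar\theta$, and a model $\theta$. Suppose each row of $\theta$ has $\chi^2$-divergence at most $\gamma$ from the corresponding row of $\bar\theta$. If draw $i$ realizes entry $j$, put $z_i=\theta_j/\bar\theta_j-1$. Under $\bar\theta$, the $z_i$ are martingale differences with conditional variance at most $\gamma$. The likelihood ratio is
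$$\Lambda=\prod_{i=1}^{2h}(1+z_i)=\sum_{r\ge0}\Lambda_r,$$
where $\Lambda_r$ is the $r$-th elementary symmetric polynomial in the $z_i$. For fixed draws, $\Lambda_r$ has degree at most $r$ in $\theta$.

Let $\Lambda_r^{(i)}$ be the same polynomial in $z_1,\dots,z_i$. The two terms in $\Lambda_r^{(i)}=\Lambda_r^{(i-1)}+z_i\Lambda_{r-1}^{(i-1)}$ are orthogonal, so induction gives $\mathbb E_{\bar\theta}\Lambda_r^2\le\binom{2h}{r}\gamma^r$. If $u=\sqrt{2h\gamma}\le1/2$, then for every $k'\ge0$,
$$\Big\|\Lambda-\sum_{r\le k'}\Lambda_r\Big\|_{L^2(\bar\theta)}\le\sum_{r>k'}u^r\le2u^{k'+1}.\tag{4}$$

### B.1. Proof of Lemma 4

In a row with $m$ entries, set $\bar\theta_j=(p_j+\rho^2)/(1+m\rho^2)\ge(p_j+\rho^2)/2$. For $\theta\in\mathcal B(p)$,
$$|\theta_j-p_j|\le\rho(2\sqrt{p_j}+\rho)\le\sqrt5\,\rho\sqrt{p_j+\rho^2}.$$
Summing over the row,
$$\sum_j\frac{(\theta_j-p_j)^2}{\bar\theta_j}\le10m\rho^2,\qquad\sum_j\frac{(p_j-\bar\theta_j)^2}{\bar\theta_j}=\sum_j\frac{p_j^2}{\bar\theta_j}-1\le m\rho^2 .$$
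By the triangle inequality we may take $\gamma=18d\rho^2$. Then $u=6\rho\sqrt{dh}\le\lambda\sqrt h/2$. By (4), $\mathbb E_\theta F=\mathbb E_{\bar\theta}[\Lambda F]$ is within $(\lambda\sqrt h)^{k'+1}$ of the polynomial $\sum_{r\le k'}\mathbb E_{\bar\theta}[\Lambda_rF]$. ■

### B.2. Proof of Proposition 5

Write $\hat{\mathbb E}=\mathbb E_{\hat\theta}$. Inequality (1) controls only the mean weight of a piece, so we need a likelihood ratio bound that uses no higher moment of the weight.

**Lemma 9** *Let $\theta,\hat\theta\in\mathcal B(p)$ be regular. Consider a plan of length $a\in[T^{1/6},\sqrt T]$, with reference model $\hat\theta$. For every function $w\in[1,2T]$ of its draws,*
$$\hat{\mathbb E}[|\Lambda-1|\,w]\le\lambda\sqrt a\;\hat{\mathbb E}w,\qquad\hat{\mathbb E}[|\Lambda-1-\Lambda_1|\,w]\le\lambda^2a\;\hat{\mathbb E}w .$$

**Proof** We have $|\theta_j^{1/2}-\hat\theta_j^{1/2}|\le2\rho<T^{-1/12}$. By regularity the two models have the same support, and on it $|\theta_j-\hat\theta_j|\le6\rho\,\hat\theta_j^{1/2}$. So we may take $\gamma=36d\rho^2$ and $u^2=72d\rho^2a$. Moreover, $|z_i|\le6\rho T^{1/12}\le u$. Put $x=u\ell$, so that $4x\le\lambda\sqrt a\le1/64$.

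Apply conditionally the inequalities $e^y\le1+y+y^2$ on $[-1,1]$ and $e^y\le1+2y$ on $[0,1]$. They give
$$\hat{\mathbb E}\exp(\pm\Lambda_1/u)\le e,\qquad\hat{\mathbb E}\exp\Big(\sum_iz_i^2/u^2\Big)\le e^2 .$$
Thus, outside an event of probability at most $13e^{-\ell}\le(4T)^{-2}$, we have $|\Lambda_1|\le x$ and $\sum_iz_i^2\le x^2$. In that case $|\ln\Lambda-\Lambda_1|\le x^2$ and $|\ln\Lambda|\le2x$. It follows that $|\Lambda-1-\Lambda_1|\le5x^2$ and $|\Lambda-1|\le2x$.

By (4) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $u$ to the first expectation and $u^2$ to the second. Since $w\ge1$, the two expectations are at most $3x\,\hat{\mathbb E}w$ and $6x^2\,\hat{\mathbb E}w$. ■

We now prove the proposition. Fix $\hat\theta$, and write $w_\pi=w_\pi(\hat\theta)$ and $f_\pi(\theta)=J_\pi(\theta)-J_\pi(\hat\theta)$. Since $h_0\le2T^{1/6}$, we have $\lambda h_0^{3/2}\le1/4$. Lemma 4 with degrees 0 and 2 then gives, for $\pi\in\Pi_{h_0}$,
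$$|f_\pi|\le2\lambda h_0^{3/2}\le\tfrac12,\qquad\mathrm{dist}_2(J_\pi;\Theta)\le h_0(\lambda\sqrt{h_0})^3\le\lambda\kappa h_0 .\tag{5}$$

Next let $\pi$ have length $2a\le h$, where $a\ge h_0$ is a power of two. Then $h_0<H$, so $a\ge T^{1/6}$ and Lemma 9 applies. Let $\pi_1,\pi_2$ be the two halves, and let $\Lambda$ be the likelihood ratio of the first. We have
$$J_\pi(\theta)=J_{\pi_1}(\theta)+\hat{\mathbb E}[\Lambda J_{\pi_2}(\theta)],\qquad J_{\pi_2}(\hat\theta)=V_a(\hat\theta)+D-w_{\pi_2},\qquad\hat{\mathbb E}\Lambda=1 .$$
Together these give
$$f_\pi=f_{\pi_1}+\hat{\mathbb E}f_{\pi_2}+\hat{\mathbb E}[(\Lambda-1)f_{\pi_2}]-\hat{\mathbb E}[(\Lambda-1)w_{\pi_2}].\tag{6}$$
Calibration at length $a$ gives $|f_{\pi_i}|\le\kappa\sqrt a\,w_{\pi_i}$.

*Proof of (2).* If $h>h_0$, take $a=h/2$. By (6), Lemma 9, the inequalities $\lambda\sqrt a\le\kappa\sqrt a\le1$, and (1),
$$|f_\pi|\le3\kappa\sqrt a\,(w_{\pi_1}+\hat{\mathbb E}w_{\pi_2})\le9\kappa\sqrt a\,w_\pi\le w_\pi/2 .$$
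If $h=h_0$, the bound $|f_\pi|\le w_\pi/2$ follows from (5). In both cases every $\pi\in\Pi_h$ satisfies
$$J_\pi(\theta)\le V_h(\hat\theta)+D-w_\pi/2\le V_h(\hat\theta)+D/2 .$$
Hence $V_h(\theta)\le V_h(\hat\theta)+D/2$, and $w_\pi(\theta)\le w_\pi+D/2+w_\pi/2\le2w_\pi$.

*Proof of (3).* The function $\hat{\mathbb E}[\Lambda_1w_{\pi_2}]$ is affine in $\theta$. By Lemma 9, the last two terms of (6) are therefore within $(\lambda\kappa a+\lambda^2a)\hat{\mathbb E}w_{\pi_2}$ of an affine function. The law defining $\hat{\mathbb E}$ does not depend on $\theta$, so
$$\mathrm{dist}_2(J_\pi;\Theta)\le\mathrm{dist}_2(J_{\pi_1};\Theta)+\hat{\mathbb E}\,\mathrm{dist}_2(J_{\pi_2};\Theta)+2\lambda\kappa a\,\hat{\mathbb E}w_{\pi_2}.$$
Start from $\pi\in\Pi_h$ and apply this inequality recursively down to length $h_0$. By (1), the expected weights of the pieces of length $a$ sum to at most $(2h/a)w_\pi$. Each level thus contributes at most $4\lambda\kappa h\,w_\pi$, and there are at most $\ell-1$ levels. By (5), the pieces of length $h_0$ contribute at most $\lambda\kappa h$ in total. Adding these terms proves (3). ■

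## Appendix C. Proofs of the Regret Bounds

### C.1. The Refinement Procedure

The first lemma constructs a volumetric spanner (Hazan and Karnin, 2016) by the exchange argument of Bhaskara et al. (2023). Its use with approximate features follows Lattimore et al. (2020).

**Lemma 10** *Every nonempty finite set in $\mathbb R^q$ contains a list $x_1,\dots,x_{2q}$, possibly with repetitions, such that each of its elements equals $\sum_ic_ix_i$ with $\|c\|_2\le1$.*

**Proof** Work in the span of the set, and choose the list to maximize $\det M$, where $M=\sum_ix_ix_i^\top$. The numbers $\tau_i=x_i^\top M^{-1}x_i$ sum to at most $q$, so some $\tau_i\le1/2$. Let $x$ be in the set and put $\tau=x^\top M^{-1}x$. Replacing $x_i$ by $x$ multiplies the determinant by
$$(1-\tau_i)(1+\tau)+(x^\top M^{-1}x_i)^2\ge(1+\tau)/2 .$$
Maximality gives $\tau\le1$. The coefficients $c_j=x_j^\top M^{-1}x$ represent $x$, and $\|c\|_2^2=\tau$. ■

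A *batch* is the sequence of runs of one listed plan, or of the plan in Step 3 of Algorithm 1.

**Lemma 11** *With probability at least $1-\delta$, the following hold up to time $T$.*

1. *If Step 1 ends, then $\theta^*\in\mathcal B(\hat p)$.*
2. *Every trip takes at most $8D\ell$ steps.*
3. *In each batch of a plan $\pi\in\Pi_h$, and for each $i$, the first $i$ recorded rewards satisfy*
$$\Big|\sum_{r\le i}(G_r-J_\pi(\theta^*))\Big|\le\sqrt{4ihD\ell\,w_\pi(\theta^*)}+h\ell .$$

**Proof** Generate the successive draws of each row in advance, as an i.i.d. sequence. By Bernstein's inequality, except with probability $2de^{-\ell}$, every entry satisfies $|\hat p_j-\theta^*_j|\le(2\theta_j^*\ell/n)^{1/2}+\ell/n$. This implies $|\hat p_j^{1/2}-(\theta_j^*)^{1/2}|\le2\sqrt{\ell/n}\le\rho$, which is the first claim.

Consider an attempt at whose start all finished rows have this accuracy. Let $p$ use the estimates on finished rows and the true values elsewhere. Both $p$ and $\theta^*$ lie in $\mathcal B(p)$. By Lemma 4 with degree 0, the success probabilities of any rule under $p$ and $\theta^*$ differ by at most $2\lambda\sqrt{2D}\le1/32$. By Markov's inequality and the diameter bound, some rule succeeds with true probability at least $1/2$. The chosen rule therefore succeeds with conditional probability at least $1/4$. The probability that a trip has $4\ell$ such failed attempts is at most $(3/4)^{4\ell}\le e^{-\ell}$. There are at most $T$ trips.

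Given the history before a batch, its recorded rewards can be generated as i.i.d. copies of the plan's total reward. Bernstein's inequality and Lemma 3 give the third claim for a fixed batch and a fixed $i$, except with probability $2e^{-\ell}$. There are at most $T^2$ such pairs. The total failure probability is at most $(2d+T+2T^2)e^{-\ell}\le\delta$. ■

We work on this event through Appendix C.3. Let $g=V_T(\theta^*)/T\le1$, and charge regret $g-R_t$ to step $t$. For $h\le\sqrt T$, Lemma 2 gives $V_T\le(T/h)V_h+h$, and hence $hg\le V_h(\theta^*)+1$. A complete run therefore has regret at most $8D\ell+2+V_h(\theta^*)-G$.

Suppose $v\ge D$ and $w_\pi(\theta^*)\le2v$. Consider a batch of $\pi$ with $i$ complete runs and possibly one run cut off at time $T$. Its regret is at most
$$i(8D\ell+2+2v)+\sqrt{8ihD\ell v}+h\ell+(8D\ell+h)\ \le\ 13iv\ell+12hD\ell .\tag{7}$$

**Lemma 12** *Suppose Refine is called with $h\le H$, $\alpha\le1$ and $\theta^*\in\Theta$. Suppose that every $\pi\in\Pi$ satisfies*
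$$D\le v_\pi\le D+h,\qquad w_\pi(\theta^*)\le2v_\pi,\qquad\mathrm{dist}_k(J_\pi;\Theta)\le\xi v_\pi .$$
*Then the call has regret $O(q^2Dh\ell^2/\alpha^2)$. If it ends, $\theta^*$ is kept, and any two kept models satisfy $|J_\pi(\theta)-J_\pi(\theta')|\le\alpha v_\pi$ for all $\pi\in\Pi$.*

**Proof** Let $N=\lceil32hD\ell/(\xi^2v_\pi)\rceil$. Then $Nv_\pi\le34hD\ell/\xi^2$, and summing (7) over the $2q$ batches gives the regret bound. By Lemma 11,
$$|\bar G_\pi-J_\pi(\theta^*)|\le\sqrt{8hD\ell v_\pi/N}+h\ell/N\le\xi v_\pi ,$$
so $\theta^*$ is kept.

For kept $\theta,\theta'$ and a listed plan, the test and the approximation bound give $|L_\pi(\theta)-L_\pi(\theta')|\le4\xi v_\pi$. The coefficients in Lemma 10 satisfy $\|c\|_1\le\sqrt{2q}$. Thus for every $\pi\in\Pi$,
$$|J_\pi(\theta)-J_\pi(\theta')|\le(4\sqrt{2q}+2)\,\xi v_\pi\le\alpha v_\pi .\qquad■$$

Two costs are common to both schedules. Step 1 uses at most $|\mathcal X|n$ trips and $|\mathcal S|n$ disclosures. Every state is visited at least $n$ times during these trips, because $\psi(s,a)$ determines $s$. The regret of Step 1 is therefore
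$$O(D\ell dn)=O(Dd^2\ell^4/\lambda^2).\tag{8}$$
If the plan in Step 3 has $w_\pi(\theta^*)\le2D$, then (7) with $v=D$ and $i\le T/H$ bounds the regret of that step by
$$O(Dq\ell^3\sqrt T).\tag{9}$$

### C.2. Proof of Theorem 6

If $\theta^*$ is irregular, then $\mathrm{Reg}(T)\le T<p_*^{-6}$. Otherwise $\theta^*$ belongs to the initial set $\Theta$. We show by induction that, when length $h$ is reached, $\Theta$ contains $\theta^*$ and is calibrated at all earlier lengths.

Assume this holds at $h<H$, and let $v_\pi=w_\pi(\hat\theta)$. Then $D\le v_\pi\le D+h$, and (2) gives $w_\pi(\theta^*)\le2v_\pi$. The choices of $\lambda$ and $H$ give $64\ell\lambda\sqrt{qh}\le1$. Hence, by (3),
$$\mathrm{dist}_2(J_\pi;\Theta)\le4\ell\lambda\kappa h\,v_\pi\le\frac{\kappa\sqrt h}{16\sqrt q}\,v_\pi=\xi v_\pi .$$
Lemma 12 applies. It keeps $\theta^*$, and any kept $\theta,\theta'$ satisfy
$$|J_\pi(\theta)-J_\pi(\theta')|\le\tfrac12\kappa\sqrt h\,w_\pi(\hat\theta)\le\kappa\sqrt h\,w_\pi(\theta').$$
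The last inequality is (2), applied to the set before elimination. The new set is thus calibrated at $h$, which completes the induction.

Since $h/\alpha^2=4/\kappa^2=O(H)$, the at most $\ell$ calls have total regret $O(q^2DH\ell^3)=O(Dq\ell\sqrt T)$. The plan in Step 3 has weight $D$ under some model in $\Theta$. By (2) at length $H$, its true weight is at most $2D$. Adding (8) and (9), with $q=O(d^2)$ and $\lambda^{-2}=O(\sqrt T)$, proves the theorem. ■

### C.3. Proof of Theorem 7

Here $\lambda\sqrt H\le T^{-1/(2k+2)}/64$ and $\xi=1/(32\sqrt q)$. By Lemma 4, every $\pi\in\Pi_H$ satisfies
$$\mathrm{dist}_k(J_\pi;\Theta)\le H(\lambda\sqrt H)^{k+1}\le\frac{H}{64\sqrt T}\le\frac1{64q}\le\xi v .$$
We claim that, when the value $v$ is reached, $\theta^*\in\Theta$ and every plan optimal for a model in $\Theta$ has true gap at most $v$. This is clear for $v=H$.

If the claim holds at $v\ge D$, Lemma 12 applies and keeps $\theta^*$. Let $\pi$ be optimal for a kept model $\theta$, and let $\pi^*$ be optimal for $\theta^*$. Both lie in $\Pi$, so
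$$J_\pi(\theta^*)\ge J_\pi(\theta)-v/4\ge J_{\pi^*}(\theta)-v/4\ge V_H(\theta^*)-v/2 .$$
This proves the claim at $v/2$. In particular, the plan in Step 3 has true gap below $D$.

The at most $\ell$ calls have total regret $O(q^2DH\ell^3)=O(Dq\ell\sqrt T)$. Adding (8) and (9), with $\lambda^{-2}=O(T^{1/2+1/(k+1)})$, proves the theorem. ■

### C.4. Proof of Theorem 8

*Algorithm.* A1 always matches the state, so A2 recovers $S_t$, $E_t$ and $F_t$ after each step. Phase $j=1,2,\dots$ plays a rule $I_j$ for $2^j$ steps, with $I_1=1$. The rule $I_{j+1}$ is the one that would have had the least loss in phase $j$, with ties going to the smaller index. A2 can compute it. A1 learns it as follows.

- If $I_j\in\{3,4\}$, then $Y_t$ reveals $F_t$ to A1, who computes $I_{j+1}$ directly.
- If $I_j\in\{1,2\}$, the agents add one step in which A1 communicates according to $I_j$, so that A2 knows the state. A2 matches exactly when $I_{j+1}\in\{1,2\}$, and in that case A1 finds $I_{j+1}$ from the $E_t$. Otherwise they add a second such step, in which A2 matches exactly when $I_{j+1}=3$.

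*Upper bound.* Let $\Delta_i=m_i-m^*$. Hoeffding's inequality gives $\mathbb P(I_{j+1}=i)\le\exp(-2^j\Delta_i^2/2)$. The expected regret of the phases is therefore at most
$$2+\sum_{i=1}^4\ \sum_{1\le j\le\log_2T}2^{j+1}\Delta_i\exp(-2^j\Delta_i^2/2).$$
Each summand is $O(2^{j/2})$, so the total is $O(\sqrt T)$. Splitting the inner sum at $2^j=\Delta_i^{-2}$ shows that it is also $O(1/\Delta_i)$ when $\Delta_i>0$.

The added steps cost at most 4 per phase, and hence $O(\log T)$ in total. If $\Delta>0$, they have zero expected regret whenever $I_j$ and $I_{j+1}$ both equal the optimal rule, because the single added step then plays that rule. Their total expected regret is thus also
$$O\Big(1+\sum_{j\ge1}\exp(-2^j\Delta^2/2)\Big)=O(1/\Delta).$$

*Lower bound.* We use the standard two-point method. Take $c=\beta=1/2$ and $\epsilon=1/2\pm\Delta$, with laws $\mathbb P_\pm$. Both instances have $m^*=1/4-\Delta/2$ and gap $\Delta$. Given all past draws and the agents' random seeds, A1's communication decision is one of four functions of $E_t$. Let $C_t$ be the event that A1 sends exactly when $E_t=1$.

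The conditional regret of step $t$ is always nonnegative. Under $\mathbb P_+$ it is at least $\Delta$ on $C_t$. Under $\mathbb P_-$ the other three functions have expected losses at least $1/4+\Delta/2$, $1/2$ and $1/2-\Delta$, so it is at least $\Delta/2$ outside $C_t$.

The Kullback–Leibler divergence between the two laws of the past is at most
$$(t-1)\frac{4\Delta^2}{1/4-\Delta^2}\le22(t-1)\Delta^2 .$$
For $t-1\le1/(44\Delta^2)$, Pinsker's inequality gives $\mathbb P_+(C_t)+\mathbb P_-(C_t^c)\ge1/2$. The regrets of the two instances therefore sum to at least $\frac\Delta4\min\{T,\,1/(44\Delta^2)\}$, and one of them is at least half of this. ■
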